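# Log-Determinant Margin Bounds for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the error of a matrix predictor can exceed its observed margin error, given its entire spectrum. We prove a generalization error bound governed by a log-determinant of the truncated singular values. For uniformly sampled entries, it contains the known rates for the trace norm, the max-norm and the rank. We also show that it is tight up to a universal constant for every spectrum, apart from a bounded number of leading singular values, and for every margin error up to one half.

## 1 Introduction

In collaborative prediction, a real matrix $X$ is fitted to a random set $S$ of entries of an $n\times m$ sign matrix $Y$, and the signs of $X$ are used to guess the remaining entries. Srebro, Rennie and Jaakkola [1, Theorem 4] bounded the amount by which the overall error of $X$ exceeds its observed error at margin $\gamma$. Apart from confidence terms, their two bounds are

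$$K\frac{\|X\|_\Sigma}{\gamma\sqrt{nm}}\sqrt[4]{\ln m}\sqrt{\frac{(n+m)\ln n}{|S|}}\qquad\text{and}\qquad 12\frac{\|X\|_{\max}}{\gamma}\sqrt{\frac{n+m}{|S|}},\tag{1}$$

where $\|X\|_\Sigma$ is the trace norm and $\|X\|_{\max}$ is the max-norm (see also [2]). Bounds in terms of the rank appear in [3].

Foygel and Srebro [4] removed the factor $\sqrt[4]{\ln m}$. Ledent and Alves [5] treated Schatten quasi-norms up to logarithmic factors, by splitting a matrix into a low-rank part and a low trace norm part. For the max-norm, faster rates hold when the observed error is small [6, 4], and their sharp form follows from the bound of Larsen and Schalburg for voting classifiers [7]. All of these results summarize $X$ by a rank, a norm or a quasi-norm. They leave open what the singular values of $X$, taken together, can guarantee.

Here we answer this question up to constants. The relevant quantity is a truncated version of the log-determinant (Section 2), a function proposed in [8] as a heuristic for rank minimization. We approximate $X$ at a sequence of scales (Section 3) and control the sampling error at each scale (Section 4). This gives a bound that adapts simultaneously to the spectrum, to a low max-norm component, and to the observed error (Section 5). In Section 6 we construct predictors that attain it.

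## 2 The Spectral Complexity of a Predictor

Throughout, $n\ge m$, and $S$ is a uniformly random set of $s$ entries, where $n\le s\le nm$. We write $d=s/n$ for the average number of observations in a row. For a set $H$ of entries, let $P(H)=|H|/(nm)$ and $P_S(H)=|H\cap S|/s$. With $YX$ denoting the entrywise product, the error and the observed margin error are

$$D(X)=P(YX\le0),\qquad D_S^\gamma(X)=P_S(YX\le\gamma).$$

The letters $C$ and $c$ denote positive universal constants that may change from line to line.

We use the normalized norms $|X|_2=\|X\|_{\rm Fro}/\sqrt{nm}$ and $|X|_\Sigma=\|X\|_\Sigma/\sqrt{nm}$. The *normalized singular values* of $X$ are those of $X/\sqrt{nm}$. Recall from [1, 2] that

$$\|X\|_\Sigma=\min_{X=UV'}\|U\|_{\rm Fro}\|V\|_{\rm Fro},\qquad \|X\|_{\max}=\min_{X=UV'}\max_{i,a}|U_i||V_a|.$$

The max-norm bounds both $|X|_\Sigma$ and every $|X_{ia}|$. Grothendieck's inequality gives

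$$\{X:\|X\|_{\max}\le1\}\subseteq2\operatorname{conv}\{uv':u\in\{\pm1\}^n,\ v\in\{\pm1\}^m\}.\tag{2}$$

**Definition 1.** *For $\sigma_1\ge\dots\ge\sigma_m\ge0$, $R\ge0$ and $L\in[0,1]$, let*

$$\tau_j=\min\Big\{\frac1{\sqrt j},\ \sigma_j,\ \frac{m\sigma_j^2}{\sqrt d}\Big\},\qquad \Phi(\lambda)=\sum_j\ln(1+\lambda\tau_j)+R^2\ln\Big(1+\frac\lambda R\Big),$$

$$\Psi(\eta)=\frac{\Phi(\eta\sqrt d)}{\eta d},\qquad G(\sigma,R,L)=\inf_{0<\eta\le1}\big\{\eta L+\Psi(\eta)\big\}.$$

*The last term of $\Phi$ is zero when $R=0$. The parameters of a pair of matrices $(X,M)$ at margin $\gamma$ are the normalized singular values $\sigma$ of $(X-M)/\gamma$, and $R=\|M\|_{\max}/\gamma$.*

The main case is $M=0$, where $\Phi(\lambda)=\ln\det(I+\lambda\operatorname{diag}\tau)$. The three terms in $\tau_j$ charge a large singular value through the rank, an intermediate one through the trace norm, and a small one through the Frobenius norm.

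The sequence $\tau_j$ is non-increasing. By concavity of $\Phi$, the function $\Psi$ is non-increasing. Finally, $G$ is non-decreasing in each $\sigma_j$, in $R$ and in $L$.

## 3 Approximating a Predictor at Every Scale

For integers $l\ge0$, put $\eta_l=2^{-l}$ and $\theta_l=2^l/\sqrt d$. At scale $l$ we discard the singular values below $\theta_l$ and round what remains. The max-norm component is approximated by sampling, as in [9]. Expressions of the form $k\ln(2+1/(k\theta^2))$ are zero when $k=0$.

**Lemma 1.** *There are families of matrices $\mathcal N_{l,E}$, indexed by integers $l,E\ge0$, increasing in $E$ and depending only on $n,m,d$, with $|\mathcal N_{l,E}|\le e^{CnE}$ and the following property. For every $S$ and every pair $(X,M)$, with parameters taken at margin one, there are integers $E_0\ge E_1\ge\dots\ge0$ and matrices $X_l=A_l+N_l$, with $N_l\in\mathcal N_{l,E_l}$, such that, writing $O_l=\{|X-X_l|\ge1/6\}$:*

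*(a) The ranks $k_l$ of $A_l$ are non-increasing and satisfy $k_l\ln(2+1/(k_l\theta_l^2))\le2E_l$. If $\theta_l>1$ then $E_l=0$, and if $E_l=0$ then $X_l=0$.*

*(b) For every $\ell\ge0$,*
$$\sum_{l\le\ell}\Big(\eta_lP(O_l)+\frac{E_l}{\eta_ld}\Big)\le C\Psi(\eta_\ell).$$

*(c) $P_S(O_0)\le P_S(|\Delta|\ge1)+C\Psi(1)$ for some $\Delta$ with $|\Delta|_2^2+|\Delta|_\Sigma/\sqrt d\le C\Psi(1)$.*

*Proof.* Let $k$ be the largest index with $\sigma_k\ge k^{-1/2}$, or zero if there is none. Split the singular value decomposition as $X-M=A+B+F$. Here $A$ consists of the first $k$ terms, $F$ of the terms with $\sigma_j<\sqrt d/m$, and $B$ of the rest. Since $\sqrt d/m\le m^{-1/2}$, these parts are disjoint. On them, respectively, $\tau_j\ge k^{-1/2}$ for $A$, $\tau_j=\sigma_j$ for $B$, and $\tau_j=m\sigma_j^2/\sqrt d\le1/\sqrt d$ for $F$.

If $R\ge1/18$, round $R$ up to an integer, which increases $\Phi$ by at most a constant factor. Let $\mathcal T$ be the multiset consisting of $k$ copies of $k^{-1/2}$, the normalized singular values of $B$, and, if $R\ge1$, $R^2$ copies of $1/R$. Its elements are at most one, and

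$$\sum_{t\in\mathcal T}\ln(1+\lambda t)\le C\Phi(\lambda).\tag{3}$$

Define

$$\chi_l(t)=|\{h\ge l:\theta_h\le t\}|,\qquad E_l=\sum_{t\in\mathcal T}\chi_l(t),\qquad \rho_l=\sum_{t\in\mathcal T}\min(t,\theta_l)^2.$$

For $t\ge\theta_l$ we have $\chi_l(t)=1+\lfloor\log_2(t/\theta_l)\rfloor$.

**The part $A$.** If $k\ge1$ and $\theta_l\le k^{-1/2}$, set $A_l=A$. The inequality in (a) holds because $1/(k\theta_l^2)<4^{\chi_l(k^{-1/2})}$. Otherwise set $A_l=0$. If $A_l\ne A$, then $\rho_l\ge1$.

**The part $B$.** The matrices of rank at most $b$ in a Frobenius ball of radius $r$ contain an $\epsilon r$-net of size at most $(C/\epsilon)^{Cnb}$, for $\epsilon\le1$. This is [10, Lemma 3.1], together with a discretization of the norm.

For $h\ge l$, consider the band of $B$ with normalized singular values in $[\theta_h,2\theta_h)$, and let $b_h$ be its rank. Then $\sum_{h\ge l}(h-l+1)b_h\le E_l$. The band has $|\cdot|_2$-norm at most $2\theta_h\sqrt{b_h}$. Round it to within $2^{l-h-1}\theta_l\sqrt{b_h}$, using a fixed net of size $e^{Cn(h-l+1)b_h}$. Let $B_l$ be the sum of the rounded bands.

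At most $2^E$ sequences $(b_h)$ satisfy $\sum(h-l+1)b_h\le E$. Hence there are at most $e^{CnE}$ possible matrices $B_l$ with $E_l\le E$. With $b=\sum_{h\ge l}b_h$, the total rounding error has rank at most $2b$ and $|\cdot|_2$-norm at most $\theta_l\sqrt b$. Adding the discarded singular values gives

$$|B-B_l|_2^2\le2\rho_l,\qquad |B-B_l|_\Sigma\le2\sum_{t\in\mathcal T}\min(t,\theta_l).\tag{4}$$

**The part $M$.** We find $M_l$ with

$$(P+P_S)(|M-M_l|\ge1/18)\le2\rho_l.\tag{5}$$

If $R<1/18$, take $M_l=0$. If $R\ge1$ and $\theta_l>1/R$, then $\rho_l\ge1$, and $M_l=0$ works again.

Otherwise, by (2), $M$ is the mean of a random matrix $2Ruv'$ with sign vectors $u,v$. Average $6000R^2\chi_l(1/R)$ independent copies. By Hoeffding's inequality, each entry deviates from $M$ by $1/18$ or more with probability at most $4^{-\chi_l(1/R)}\le R^2\theta_l^2\le\rho_l$. Some outcome $M_l$ therefore satisfies (5). When $E_l\le E$, both $R$ and the number of copies are at most $CE$, so there are at most $e^{CnE}$ possible outcomes.

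**The part $F$.** This part is discarded. At most $18^2\|F\|_{\rm Fro}^2$ entries have $|F_{ia}|\ge1/18$. Summing over the indices belonging to $F$,

$$(P+P_S)(|F|\ge1/18)\le\frac{Cm}d\sum\sigma_j^2=\frac C{\sqrt d}\sum\tau_j\le C\Psi(1).\tag{6}$$

**Summing over scales.** Put $N_l=B_l+M_l$, and let $\mathcal N_{l,E}$ consist of all such sums that can arise with $E_l\le E$. The size bound and (a) follow from the construction. By (4)–(6) and Markov's inequality, $P(O_l)\le C\rho_l+C\Psi(1)$.

An element $t\in\mathcal T$ contributes to $\sum_{l\le\ell}(\eta_l\rho_l+E_l/(\eta_ld))$ the amount

$$\frac1{\sqrt d}\sum_{l\le\ell}\Big(\frac{\min(t,\theta_l)^2}{\theta_l}+\theta_l\chi_l(t)\Big).$$

Terms with $\theta_l>t$ occur only if $t<\theta_\ell$, and they sum to at most $2t$. Each other term is at most $\theta_l(2+\log_2(t/\theta_l))$. These sum to at most $Ct$ if $t<\theta_\ell$, and to at most $C\theta_\ell(1+\log_2(t/\theta_\ell))$ otherwise. In both cases the contribution is at most

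$$\frac{C\theta_\ell}{\sqrt d}\ln\Big(1+\frac t{\theta_\ell}\Big)=\frac{C\ln(1+\eta_\ell\sqrt d\,t)}{\eta_\ell d}.$$

Together with (3), $\sum_l\eta_l\le2$ and $\Psi(1)\le\Psi(\eta_\ell)$, this proves (b).

For (c), take $\Delta=18(B-B_0)$. By (3), $\rho_0\le\theta_0\sum_t\min(t,\theta_0)\le C\Psi(1)$. The claim now follows from (4)–(6), recalling that $\rho_0\ge1$ if $A_0\ne A$. $\square$

## 4 Deviations on the Observed Entries

We prove the next two lemmas for $s$ independent uniform entries, with failure probability $e^{-u}$. This suffices for the following reason. Each statement has the form $\Pr(Z>u)\le e^{-u}$ for all $u>0$, where $Z$ is a convex function of $P_S$. It follows that $\mathbb Ee^{Z/2}\le2$. Sampling without replacement does not increase the expectation of a convex function of the empirical measure [11, 12]. For a random set $S$ we therefore get $\Pr(Z>2u)\le2e^{-u}$.

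For $E\ge1$, let $k(l,E)$ be the largest integer $k\ge0$ with $k\ln(2+1/(k\theta_l^2))\le2E$. Let $\mathcal H_{l,E}$ consist of the sets

$$\{Y(A+N)\le z\},\qquad \operatorname{rank}A\le k(l,E),\quad N\in\mathcal N_{l,E}\cup\mathcal N_{l+1,E},\quad z\in\{\tfrac16,\tfrac12,\tfrac56\},$$

and of all differences of two such sets.

**Lemma 2.** *For every $Y$ and $u>0$, with probability at least $1-2e^{-u}$, for all $l$ with $\theta_l\le1$, all $E\ge1$ and all $H\in\mathcal H_{l,E}$,*

$$|P(H)-P_S(H)|\le\frac{\eta_l}{16}P(H)+C\frac{nE+u}{\eta_ls}.$$

*Proof.* We use the following form of the theorem of Li, Long and Srinivasan [13]. Let a class of sets have VC dimension at most $V$, and let $\kappa\in(0,1]$ and $\nu>0$ satisfy
$$\kappa^2\nu s\ge C\big(V\ln(2+1/\nu)+u'\big).$$
Then, with probability at least $1-e^{-u'}$, every set in the class has $|P(H)-P_S(H)|\le\kappa(P(H)+\nu)$. (The case $\nu>1$ follows from the case $\nu=1$. The case $V=0$ is Bernstein's inequality.)

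Fix $l$ and $E$, and put $k=k(l,E)$. Fixing the matrices $N$ and the thresholds $z$ splits $\mathcal H_{l,E}$ into $e^{CnE}$ classes. In each class, membership is decided by at most two quadratic inequalities in at most $4nk$ real parameters. Its VC dimension is therefore at most $Cnk$ [14].

Take $\kappa=\eta_l/16$, $u'=u+C_1nE$ and $\nu=C_2(E+u/n)\theta_l^2$, with $C_2\ge3$. Then $\kappa^2\nu s=C_2(nE+u)/256$. Also $\nu\ge k\theta_l^2$, so $k\ln(2+1/\nu)\le2E$. The theorem thus applies when $C_2$ is large compared with $C_1$, and it gives the stated deviation. At most $n$ scales have $\theta_l\le1$, so for large $C_1$ a union bound covers all classes, scales and values of $E$. $\square$

The remainder $\Delta$ in Lemma 1 has unrestricted rank and could be concentrated on $S$. To control it, we combine (2) with the division into light and heavy pairs of Kahn and Szemerédi [15].

**Lemma 3.** *For every $u>0$, with probability at least $1-2e^{-u}$, every matrix $\Delta$ satisfies*

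$$P_S(|\Delta|\ge1)\le C\Big(|\Delta|_2^2+\frac{|\Delta|_\Sigma}{\sqrt d}+\frac1d+\frac us\Big).$$

*Proof.* The standard inequalities used here can be found in [16]. Let $\mathcal Z$ be the set of matrices $xy'$ with $x\in\mathbb Z^n$, $y\in\mathbb Z^m$, $|x|^2\le4n$ and $|y|^2\le4m$. It has at most $e^{Cn}$ elements, each with $|Z|_2\le4$. Let $Z^\flat$ be $Z$ with its entries of magnitude above $\sqrt d$ set to zero. These entries have $P$-measure at most $16/d$. With independent random signs $\varepsilon_t$, Bernstein's maximal inequality gives

$$\mathbb E\max_{Z\in\mathcal Z}P_S(|Z|>\sqrt d)\le\frac Cd,\qquad \mathbb E\max_{Z\in\mathcal Z}\frac1s\sum_{t=1}^s\varepsilon_tZ^\flat_{i_ta_t}\le C\Big(\sqrt{\frac ns}+\frac{n\sqrt d}s\Big)\le\frac C{\sqrt d}.\tag{7}$$

For an integer $q\ge1$, consider all $\Delta$ with $|\Delta|_2^2\le q/d$ and $|\Delta|_\Sigma\le T=q/\sqrt d$. Write $\Delta=TUV'$ with $\|U\|_{\rm Fro}^2\le n$ and $\|V\|_{\rm Fro}^2\le m$. Put $x_i=\lfloor|U_i|\rfloor+1$ and $y_a=\lfloor|V_a|\rfloor+1$, so that $xy'\in\mathcal Z$. Let $\tilde\Delta$ be $\Delta$ with the entries where $x_iy_a>\sqrt d$ set to zero.

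The matrix with entries $\Delta_{ia}/(Tx_iy_a)$ has max-norm at most one. Changing signs in $x$ and $y$ does not change which entries are removed. Hence (2) gives $\tilde\Delta\in2T\operatorname{conv}\{Z^\flat:Z\in\mathcal Z\}$. Entrywise,

$$\mathbf 1[|\Delta_{ia}|\ge1]\le\min(\tilde\Delta_{ia}^2,1)+\mathbf 1[x_iy_a>\sqrt d].$$

The first term is a 2-Lipschitz function of $\tilde\Delta_{ia}$, and its $P$-mean is at most $q/d$. Symmetrization, contraction and (7) yield

$$\mathbb E\sup_\Delta P_S(|\Delta|\ge1)\le\frac qd+\frac{CT}{\sqrt d}+\frac Cd\le\frac{Cq}d.$$

The count $Z_q=s\sup_\Delta P_S(|\Delta|\ge1)$ is a self-bounding function of the sample. Therefore $Z_q\le2\mathbb EZ_q+2(u+q)$ except with probability $e^{-u-q}$. Take a union bound over $q$, and for a given $\Delta$ use $q=1+\lfloor d|\Delta|_2^2+\sqrt d|\Delta|_\Sigma\rfloor$. $\square$

## 5 Generalization Error Bounds from the Whole Spectrum

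**Theorem 4.** *There is a universal constant $K$ such that, for every $Y\in\{\pm1\}^{n\times m}$, $n\le s\le nm$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $X,M\in\mathbb R^{n\times m}$ and all $\gamma>0$, with $(\sigma,R)$ the parameters of $(X,M)$ at margin $\gamma$ and with $L=D_S^\gamma(X)$,*

$$D(X)\le L+K\left(G(\sigma,R,L)+\frac1d+\sqrt{\frac{L\ln(4/\delta)}s}+\frac{\ln(4/\delta)}s\right).\tag{8}$$

*Proof.* Put $u=\ln(4/\delta)$, and assume the events of Lemmas 2 and 3. They do not depend on $X$, $M$ or $\gamma$, so we may rescale to $\gamma=1$. Take the approximations of Lemma 1. Fix $\ell\ge0$, and write

$$\eta=\eta_\ell,\qquad \mathcal R=\Psi(\eta)+\frac1d+\frac u{\eta s}.$$

Lemmas 1 and 3 give $P(O_0)+P_S(O_0)\le C\mathcal R$.

Let $H_l=\{YX_l\le1/2\}$ and $W=\{1/3<YX\le2/3\}$. Outside $W\cup O_l$, the set $H_l$ coincides with $\{YX\le1/3\}$. Hence, for all $l,l'$,

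$$P(H_l\triangle H_{l'})\le P(W)+P(O_l)+P(O_{l'}).\tag{9}$$

Now telescope:

$$\mathbf 1_{H_0}=\mathbf 1_{H_\ell}+\sum_{l<\ell}\big(\mathbf 1_{H_l\setminus H_{l+1}}-\mathbf 1_{H_{l+1}\setminus H_l}\big).$$

By Lemma 1(a), the sets in the term with index $l$ belong to $\mathcal H_{l,E_l}$ if $E_l\ge1$. If $E_l=0$, they are empty or contain every entry, and have no deviation. Applying Lemma 2, then (9) and Lemma 1(b), we get

$$\begin{aligned}P(H_0)-P_S(H_0)&\le\frac\eta{16}P(H_\ell)+\sum_{l<\ell}\frac{\eta_l}{16}P(H_l\triangle H_{l+1})+C\mathcal R\\&\le\frac\eta{16}P(H_0)+\frac18P(W)+C\mathcal R.\end{aligned}\tag{10}$$

The term $P(W)$ is absorbed by the difference between the two loss functions. Put

$$W^-=\{1/6<YX_0\le1/2\},\qquad W^+=\{1/2<YX_0\le5/6\}.$$

Then $W\subseteq W^-\cup W^+\cup O_0$. Lemma 2 at scale zero gives $P(W^+)\le2P_S(W^+)+C\mathcal R$ (if $E_0=0$, then $W^+$ is empty). Moreover,

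$$D(X)\le P(H_0)-P(W^-)+P(O_0),\qquad P_S(H_0)+P_S(W^+)\le L+P_S(O_0).$$

Combining these with (10),

$$\Big(1-\frac\eta{16}\Big)D(X)\le P_S(H_0)+\Big(\frac18-\frac{15}{16}\Big)P(W^-)+\frac14P_S(W^+)+C\mathcal R\le L+C\mathcal R.$$

Thus $D(X)\le L+C(\eta L+\Psi(\eta)+1/d+u/(\eta s))$ for every dyadic $\eta\le1$. Since $\Psi$ is non-increasing, rounding up extends this to every $\eta\in(0,1]$. Finally, replace $\eta$ by the larger of $\eta$ and $\min\{1,\sqrt{u/(Ls)}\}$, and take the infimum over $\eta$. $\square$

**Comparison with the norm bounds** Taking $M=0$ and $\eta\to0$ gives

$$G\le\frac1{\sqrt d}\sum_j\tau_j\le\frac{\|X\|_\Sigma}{\gamma\sqrt{nm}}\sqrt{\frac ns}\le\frac{\|X\|_{\max}}\gamma\sqrt{\frac ns}.$$

Both rates in (1) follow, without logarithmic factors and without the condition $s>n\log n$ of [1]. The term $1/d$ in (8) exceeds the trace norm term only if $|X|_\Sigma<\gamma/\sqrt d$. Such a matrix attains the margin on less than a $1/d$ fraction of all entries.

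**Dependence on the spectrum** Optimizing over $\eta$ gives faster rates when $L$ is small. Table 1 lists three examples. For $R=0$, its first row is the rate given by VC theory [13, 14], and for $k=0$ it is the rate that follows from (2) and [7]. The same rate holds for a sum of the two kinds of matrices, although such a sum can have full rank and arbitrarily large norms.

| Predictor | $\Phi(\lambda)$ | $G$ |
|---|---|---|
| rank $k$ plus max-norm $R\gamma$, with $r=k+R^2\le d$ | $r\ln(1+\lambda/\sqrt r)$ | $\sqrt{\frac{Lr}d\ln\frac eL}+\frac rd\ln\frac{ed}r$ |
| $\sigma_j=2^{7-j}$, $R=0$ | $\ln^2(e\lambda)$ | $\sqrt{\frac Ld}\,\ln\frac eL+\frac{\ln^2(ed)}d$ |
| $\sigma_j=(7/j)^\alpha$, $\alpha>1$, $R=0$ | $\lambda^{1/\alpha}$ | $L^{\frac{\alpha-1}{2\alpha-1}}d^{-1/2}+d^{-1+\frac1{2\alpha}}$ |

Table 1: Upper bounds on $\Phi(\lambda)$ for $1\le\lambda\le\sqrt d$ and on $G$, up to constants. In the last row the constants depend on $\alpha$.

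## 6 Matching Lower Bounds

**Theorem 5.** *There is a universal constant $c_0>0$ with the following property. Let $n\le s\le c_0nm$, $R\ge0$ and $L\in[0,1/2]$. Let $\sigma_1\ge\dots\ge\sigma_m\ge0$ be any sequence with $\sigma_7\ge1$, and let $Y$ be the all-ones matrix. With probability at least $3/4$ over $S$, there are $X$ and $M$ such that $\|M\|_{\max}\le R$, the $j$-th normalized singular value of $X-M$ is at most $\sigma_j$ for every $j\ge5$, and*

$$D_S^1(X)\le L,\qquad D(X)\ge L+c_0\min\{1,G(\sigma,R,L)\}.$$

*If no $\sigma_j$ lies strictly between $0$ and $\sqrt d/(c_0m)$, the first four normalized singular values of $X-M$ can also be taken to be at most $3$.*

Because $\sigma_7\ge1$, we have $\tau_j=j^{-1/2}$ for $j\le7$. Theorem 4 therefore applies, with the same $G$, to all matrices satisfying the constraints of Theorem 5, whatever their first four singular values. Also $\Phi(\lambda)\ge\ln(1+\lambda)\ge\min(1,\lambda)\ln2$, which gives

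$$\min\{1,G\}\ge c\big(\sqrt{L/d}+1/d\big).\tag{11}$$

At constant confidence, $G$ thus dominates the other terms in the parentheses of (8), and the two theorems match.

As in lower bounds for linear classifiers [17], we place errors where the sample happens to be sparse. The additional work is to do so with a prescribed spectrum.

*Proof.* We use small constants $c_1$ and $c_0$, chosen in this order after all others. Note that $n\ge m\ge d/c_0\ge1/c_0$. We may assume $R\le2\sqrt d$, since $G\ge1$ already at $R=2\sqrt d$.

**Choosing the scale.** If $\Phi(\sqrt d)\ge dL$, put $\eta=1$. Otherwise choose $\eta<1$ with $\Phi(\eta\sqrt d)=\eta^2dL$, which is possible by continuity. With $\lambda=\eta\sqrt d$, we have $G\le2\eta\Phi(\lambda)/\lambda^2$ in both cases. Consider two lists of weights:

- The *spectral list* consists of the nonzero numbers $w_g=\tau_{3g+4}$, for $1\le g\le(m-4)/3$.
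- The *max-norm list*, available when $R>2$, consists of $r=\lfloor R^2/4\rfloor$ copies of $r^{-1/2}$.

For each list, $\sum_g\ln(1+\lambda w_g)$ is at most the corresponding part of $\Phi(\lambda)$ and at least a constant fraction of it. For the spectral list this uses monotonicity and $\tau_7=7^{-1/2}$. When $R\le2$, the spectral part is at least $\Phi(\lambda)/5$.

Choose the list with the larger sum, and put $Q=\lambda^{-2}\sum_g\ln(1+\lambda w_g)$. If $\eta<1$, then $Q\le L$. If $\eta=1$ and $Q>2$, delete weights from the end until $1\le Q\le2$; each weight contributes at most one. Now

$$Q\le2,\qquad \eta Q\ge c\min\{1,G\},\qquad \sum_gw_g\le5\lambda.\tag{12}$$

For the last inequality, note that $w_g\le g^{-1/2}$. The weights with $\lambda w_g\ge1$ therefore sum to at most $2\lambda$, and the others sum to at most $\lambda Q/\ln2$.

Set $t_g=c_1w_g$ and $\beta_g=\ln(1+\lambda t_g)/(\eta d)$. Then $c_1\eta Q\le\sum_g\beta_g\le\eta Q$.

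**Independent observations.** Put $\epsilon=10/\sqrt s$. Let $S^+$ contain each entry independently with probability $p=(1+\epsilon)s/(nm)$. Then $d\le pm\le2d$ and $p\le1/4$. By Chebyshev's inequality, we can couple the samples so that $S\subseteq S^+$ with probability at least $0.98$. From now on, "observed" refers to $S^+$.

For a binomial variable $\xi$ with parameters $b,p$, and for $\kappa\in(0,1]$ with $\kappa^2pb\ge3$,

$$\Pr\big(\xi\le(1-\kappa)pb\big)\ge e^{-9\kappa^2pb}.\tag{13}$$

For $\kappa\le1/2$ this is the reverse Chernoff bound of Klein and Young [18]. For $\kappa>1/2$ it follows from $\Pr(\xi=0)\ge e^{-2pb}$.

**Building one row.** Define the *gain* of a row to be $1/m$ times its number of non-positive entries, minus $1/(pm)$ times its number of observed entries that are at most one. Each weight $t=t_g$ receives its own block of columns, the same in all rows. Entries outside the blocks equal $2$. There are three kinds of blocks.

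Blocks of the first two kinds consist of $N$ cells of $b$ columns each, and have a parameter $\kappa\in[\eta,1]$. A cell is *thin* in a row if it has at most $(1-\kappa)pb$ observations there. If some cell is thin, let $y$ be the first one, and put the value $2(x-y)^2$ on cell $x$ for $x=1,\dots,N$. This contributes at least $\kappa b/m$ to the gain. If no cell is thin, put $2$ on the whole block. Let $f_g$ be the resulting row segment divided by $\sqrt m$, and let $\zeta_g=f_g-\mathbb Ef_g$. Both lie in a fixed subspace of dimension at most three.

*(i) The case $t\ge1/\sqrt d$.* Take

$$\kappa=\max\Big\{\eta,\frac1{t\sqrt d}\Big\},\quad z=\kappa t\sqrt d=\max\{\lambda t,1\},\quad N=\lfloor z^{1/6}\rfloor,\quad b=\Big\lceil\frac{3+\frac19\ln N}{\kappa^2p}\Big\rceil.$$

By (13), each cell is thin with probability at least $e^{-36}/N$. So some cell is thin with probability at least $c$. The ratio $b/m$ is within constant factors of $\ln(1+z)/(\kappa^2d)$. Considering $\lambda t\ge1$ and $\lambda t<1$ separately shows that $\kappa b/m$ is within constant factors of $\beta_g$. Both the relative width $Nb/m$ and $|f_g|^2$ are at most

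$$\frac{4N^5b}m\le\frac{CN^6}{\kappa^2d}\le\frac{Ct}{\kappa\sqrt d}=C\min\{t/\lambda,\ t^2\}.$$

*(ii) The case $\sqrt d/m\le t<1/\sqrt d$.* Take $\kappa=N=1$ and $b=\lceil mt/\sqrt d\rceil$. Then $pb\le4t\sqrt d\le4$, so the cell is thin with probability at least $e^{-8}$. Again $\kappa b/m$ is within constant factors of $\beta_g$. The relative width and $|f_g|^2$ are at most $Ct/\lambda$, and $\mathbb E|\zeta_g|^2\le4(b/m)pb\le Ct^2$.

*(iii) The case $t<\sqrt d/m$.* The block is a single column. Assign it an arc of length $q_g=mt/\sqrt d<1$ on the circle $\mathbb R/\mathbb Z$, laying these arcs end to end. Every point then lies in at least $\sum q_g-1$ arcs. If the arc has midpoint $o_g$, put

$$\alpha_g(\omega)=\frac{3\sin^2\pi(\omega-o_g)}{\sin^2(\pi q_g/2)}-3.$$

This function is at least $-3$ everywhere and is non-positive on the arc. The set where it is at most $3$ has length at most $3q_g$.

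Each row draws one independent uniform point $\omega$, shared by all its blocks of this kind. With $\xi$ indicating whether the entry is observed, give the entry the value

$$\alpha_g(\omega)+6(\xi-p)\mathbf 1[\alpha_g(\omega)\le3].$$

An observed entry exceeds one. An unobserved entry is non-positive if $\omega$ lies in the arc, and then contributes $1/m$ to the gain. Note that $q_g/m\ge\beta_g$. Let $\zeta_g$ be the second summand divided by $\sqrt m$. Then $\mathbb E|\zeta_g|^2\le Cpq_g/m\le Ct\sqrt d/m$.

By (12), the first two kinds use at most $Cc_1m\le m/2$ columns. The third kind does not occur for the max-norm list, since there $t\ge c_1/\sqrt d\ge\sqrt d/m$. For the spectral list it uses at most $m/3$ columns. So the blocks fit.

Given $\omega$, the gain dominates a nonnegative weighted sum of indicators, each equal to one with probability at least $c$. The total weight is at least $c\sum\beta_g-1/m$. By (11), (12) and $1/m\le c_0/d$, this is at least $cc_1\eta Q$. Applying Markov's inequality to the total weight minus the sum shows that the gain is at least $cc_1\eta Q$ with probability at least $c_2$. Here $c_2>0$ does not depend on $c_1$. Call a row with this much gain *good*.

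**Selecting rows.** Carry out this construction independently in the first $n'=\lfloor n/2\rfloor$ rows. Since $n$ is large, at least $c_2n'/2$ of them are good with probability at least $0.9$.

For the spectral list, put $v_g=\min\{1,\sigma_{3g+4}\}$. In all three cases, the definition of $\tau$ gives $\mathbb E|\zeta_g|^2\le Cc_1v_g^2$. Given $\omega$, the $\zeta_g$ are independent and centered. The vector $W_i=\sum_g\zeta_g/v_g\in\mathbb R^m$ belonging to row $i$ therefore has covariance at most $Cc_1$ times the identity. By symmetrization and contraction,

$$\mathbb E\sup_{|x|=1}\sum_{i\le n'}|\langle W_i,x\rangle|\le C\sqrt{c_1}\,(n+\sqrt{nm})\le C\sqrt{c_1}\,n.$$

By Markov's inequality, the supremum $\Gamma$ is at most $C\sqrt{c_1}\,n$ with probability at least $0.9$.

Grothendieck–Pietsch factorization [19, Theorem 3.2] states that, for any $\vartheta\in(0,1)$, one can delete at most $\vartheta n'$ rows of $W$ so that the remaining matrix has spectral norm at most $2\Gamma/\sqrt{\vartheta n'}$. Take $\vartheta=c_2/4$. For small $c_1$, the remaining matrix has spectral norm at most $\sqrt n$. For the max-norm list, delete no rows.

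In either case, at least $c_2n'/4$ good rows remain. Choose a set $I$ of $\lfloor c_3n\rfloor$ of them, for a small constant $c_3$. Let $L_I$ be the number of observed entries at most one in these rows, divided by $pnm$. If $\eta=1$, every $\kappa$ equals one, so $L_I=0$. If $\eta<1$, then

$$L_I\le c_3\sum_{\text{(i),(ii)}}\frac{b_g}m\le\frac{Cc_3}\eta\sum_g\beta_g\le Cc_3Q\le\frac L2.$$

**Reaching the prescribed margin error.** With probability at least $0.98$, the last $n-n'$ rows have on average at most $(1+\epsilon)pm$ observations. Let $J$ consist of the $\lfloor n(L/(1+\epsilon)^2-L_I)\rfloor$ least observed of them. Define $X$ to be the constructed rows on $I$, zero on $J$, and $2$ elsewhere. Then

$$D_S^1(X)\le(1+\epsilon)^2(L_I+|J|/n)\le L,$$

whereas

$$D(X)\ge L_I+\frac{|J|}n+cc_1\eta Q\ge L-2\epsilon L-\frac1n+cc_1\min\{1,G\}.$$

We have $\epsilon L\le10\sqrt{c_0L/d}$ and $1/n\le c_0/d$. By (11), these losses are at most half of the last term when $c_0$ is small. The failure probabilities above sum to less than $1/4$.

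**Checking the constraints.** For the spectral list take $M=0$. Subtract from $X$ the centered parts $\sqrt m\sum_g\zeta_g$ of the rows in $I$. Every column of what is left lies in the span of four vectors: the indicator of the rows outside $I\cup J$, and the restrictions to $I$ of $1$, $\cos2\pi\omega_i$ and $\sin2\pi\omega_i$.

The subtracted matrix, divided by $\sqrt{nm}$, is $n^{-1/2}W_I\sum_gv_g\Pi_g$ on the rows $I$ and zero elsewhere. Here $W_I$ consists of the rows of $W$ in $I$, and the $\Pi_g$ are mutually orthogonal projections of rank at most three. Its $j$-th singular value is therefore at most $v_{\lceil j/3\rceil}\le\sigma_{j+4}$, and is zero once the list is exhausted. Adding a matrix of rank at most four shifts these bounds by at most four places, as required.

Under the last hypothesis of the theorem, every $t_g$ is at least $\sqrt d/m$, provided $c_0\le c_1^2$. There are then no blocks of the third kind. Every row of $X$ has mean square at most $4+C\sum_gt_g/\lambda\le9$, so all normalized singular values are at most $3$.

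For the max-norm list, replace every entry of $X$ above $2$ by $2$, which changes neither error. Let $M$ equal $-2$ on the chosen thin cells of the rows in $I$, and zero elsewhere. Each row has at most $r$ chosen cells. Representing each column by a unit vector indexed by its cell gives $\|M\|_{\max}\le2\sqrt r\le R$. Finally, $X-M$ is zero on $J$ and $2$ elsewhere, so it has rank one and normalized singular value at most $2$. $\square$

## 7 Discussion

Theorems 4 and 5 determine, up to constants and the first few singular values, the best guarantee that can be read from the spectrum, a max-norm component and the observed margin error. In particular, the logarithms in Table 1 are necessary (in the first row, once $k\ge7$). With $M=0$, evaluating $G$ requires one singular value decomposition and a one-dimensional search. We have not optimized the constants, and do not claim to improve the numerical constant 12 in (1).

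A related problem is to estimate a nearly low-rank matrix under squared loss from entries with independent noise. Rates over Schatten balls are known for that problem [20], and dimensional logarithms have been removed for several low-rank estimators [21]. Those results concern particular estimators under a model for the data, whereas Theorem 4 covers every target and every predictor. Correspondingly, Theorem 5 limits bounds that hold for all predictors at once. It does not exclude a better guarantee for a particular learning rule.

Like the trace norm bound of [1], our results assume uniform sampling. We use this assumption in Lemma 3, and also to convert Frobenius distance into a fraction of badly approximated entries. The rank and max-norm rates hold under arbitrary sampling distributions, but the trace norm can then require polynomially more observations [22], so (8) cannot carry over unchanged.
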